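# Exact sampling of stable matchings with relative feedback

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stable matching; Matching markets; Relative feedback; Exact sampling

## Abstract

In a matching market with relative feedback, each arm selects one of its applicants according to a Plackett–Luce model with unknown weights, and only the winner is observed. Existing algorithms identify a stable matching of the arms' most likely rankings, at a cost that diverges when competing players are nearly tied. However, the model is a distribution over rankings, so it also defines a lottery over player-optimal stable matchings. In this paper, we ask whether the market can draw from this lottery without learning the weights. We show that a market with $N$ players can draw from it exactly in $O(N\log^5N)$ expected rounds, for all positive weights. The bound involves no preference gap, no confidence level and no dependence on the number of arms. Simulating the Gale–Shapley algorithm takes order $N^2$ rounds, and we prove that $\Omega(N)$ rounds are necessary even for an approximate draw. The algorithm extends to many-to-one markets.

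## 1. Introduction

Two-sided matching markets assign students to colleges and workers to employers. The standard solution is a stable matching, in which no two participants would leave their partners for each other. When all rankings are known, the Gale–Shapley (GS) algorithm computes the stable matching that is best for the proposing side [1,2].

Rankings are often unknown, and the bandit literature studies how players (workers) can learn them by repeatedly proposing to arms (employers) [3–5]. Kong et al. [6] recently made the arms' decisions stochastic. In their model, an arm chooses among its applicants by the Plackett–Luce rule [7,8], and everyone sees who wins. With $N$ players and $K$ arms, their algorithm uses $O(NK\epsilon^{-2}\log(1/\delta))$ rounds, to leading order in the failure probability $\delta$. Here $\epsilon$ is the smallest gap between winning probabilities. The target is the player-optimal stable matching of the arms' most likely rankings.

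This target discards the randomness of the model. A worker who wins 51% of the interviews against a rival always gets the job, and the closer the two workers are, the longer the decision takes. A natural alternative is the *stable lottery*: let every arm draw a ranking from its Plackett–Luce distribution, and take the player-optimal stable matching of these rankings. This lottery is also the benchmark by which Devic et al. [9] define fair matching under uncertain merit. With one arm, a single round draws from it, however close the players are. How many rounds does a whole market need?

In this paper, we show that the answer is $N$, up to logarithmic factors. We propose the audited Gale–Shapley (AGS) algorithm, which draws exactly from the stable lottery in $O(N\log^5N)$ expected rounds for arbitrary unknown weights. The direct method, which simulates GS proposal by proposal, needs order $N^2$ rounds.

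There are two obstacles. The first is congestion, because a player can visit only one arm per round. A player who is $N$ times stronger than everyone else needs about $N$ duels at each arm to lose once there. We therefore compare strong players with groups of weak ones, and let a scheduler split the groups. The second obstacle is exactness, because the rankings that we generate quickly are slightly biased, by an unknown amount. We remove the bias only from the $O(N)$ choices that certify the matching. Some such restriction is necessary: drawing the set of *all* stable matchings exactly takes $\Omega(N^2)$ rounds.

## 2. Related work

Bandit learning in matching markets has been studied for regret minimization [3,4] and pure exploration [5,10]. Our feedback model is that of Kong et al. [6]. Liu et al. [11] use pairwise feedback on both sides and certify stability from partial rankings. These works seek a fixed matching, and their guarantees depend on preference gaps. Our objective is different, and our bound is not a bound for identification.

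Another line studies markets with Plackett–Luce rankings, also called popularity preferences [12–14]. A basic fact there is that a new proposer becomes an arm's favorite with probability equal to its share of the weight of all proposers so far [13,14]. Recalling the earlier proposers for each new proposal thus simulates GS exactly with relative feedback. This is the best previous exact method that we know, and it inherits the quadratic worst-case number of stages of GS [15]. Devic et al. [9] assume that the distribution of rankings is known or estimated. Our certificates come from the classical theory of rotations and stable improvement cycles [2,16].

Exact sampling from coins of unknown bias is the subject of Bernoulli factories [17,18]. We use the principle of the Bernoulli race [19], which repeats an experiment whose outcome probabilities are proportional to the target. Combinatorial Bernoulli factories [20,21] draw a matching when coins for its edge marginals are given, whereas we have no such coins. Fotakis et al. [22] draw a single item exactly from passively observed comparisons.

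Finally, Chierichetti et al. [23] approximately learn one Luce model from $O(n\log n)$ comparisons at constant accuracy. Our levels and anchors follow the same idea as their cluster graph. Estimating odds by counting wins against a reference is also standard [24]. Learned weights give only approximate samples, and these works have no arms competing for the players' time.

## 3. Setting

There is a set $\mathcal N$ of $N\ge2$ players and a set $\mathcal K$ of $K\ge N$ arms. Each player $p$ knows its own strict ranking $\succ_p$ of the arms. Each arm $a$ has unknown weights $w_{a,p}>0$, and $w_a(S)=\sum_{p\in S}w_{a,p}$. Weights may be equal or arbitrarily far apart. We omit $a$ when the arm is fixed.

In each round, every player proposes to one arm or abstains. An arm with a nonempty set $S$ of proposers holds a *contest*, which $p\in S$ wins with probability $w_{a,p}/w_a(S)$. Contests use independent randomness, and all winners are public. The sample complexity is the number of rounds.

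A Plackett–Luce ranking $\sigma_a$ lists the players by sampling without replacement in proportion to the weights. Its restriction to any subset is again a Plackett–Luce ranking. A *profile* $\sigma=(\sigma_a)_{a\in\mathcal K}$ consists of independent such rankings. Let $m^*(\sigma)$ be its player-optimal stable matching, which every player weakly prefers to every stable matching [1]. The *stable lottery* $\mu_w$ is the law of $m^*(\sigma)$. An algorithm is *exact* if, for every $w$, it stops almost surely and its output has law $\mu_w$.

Let $V_a$ be the set of players who rank $a$ among their first $N$ arms. Each player belongs to at most $N$ of these sets, so $\sum_a|V_a|\le N^2$.

**Definition 1.** A *certificate* $z$ specifies, for each arm $a$, a set $D_a\subseteq V_a$ and a possibly empty sequence $x_{a,1},\dots,x_{a,t_a}$ of distinct members of $D_a$. A profile *satisfies* $z$ if each $\sigma_a$, restricted to $D_a$, begins with this sequence. The pairs $(a,s)$ with $1\le s\le t_a$ are the *entries* of $z$. A *certificate system* is a family of certificates, each with at most $2N$ entries, such that every profile satisfies exactly one of them.

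Write $D_{a,s}=D_a\setminus\{x_{a,1},\dots,x_{a,s-1}\}$. A random profile satisfies $z$ with probability

$$\pi_w(z)=\prod_{(a,s)}\frac{w_{a,x_{a,s}}}{w_a(D_{a,s})}.\tag{1}$$

Lemma 1 below gives a certificate system that determines $m^*(\sigma)$. It records each arm's partner and its best rejected player.

## 4. Audited Gale–Shapley algorithm

In this section, we present AGS (Algorithm 1). We describe it with a coordinator who knows the players' rankings, and remove the coordinator in Section 4.2. Put

$$\lambda=\lceil\log_2N\rceil,\qquad b=128,\qquad C=2^{20},\qquad L=1000(C+2)\lambda .$$

Let $C_0$ be a sufficiently large constant, and let $Q$ be a sufficiently large constant multiple of $\lambda$. We do not optimize constants.

**Algorithm 1** Audited Gale–Shapley (one attempt, repeated independently until one returns).

1. Make a *plan*: the levels, the reference levels, the devices and their schedule. Abandon the attempt if planning exceeds $C_0N\lambda^4$ rounds, or if the schedule is longer than $C_0N\lambda^3$ rounds.
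2. Store $Q$ independent runs of every device.
3. For each arm $a$, build a ranking $\tilde\sigma_a$ of $V_a$ by repeating the following step.
   - If every device of $a$ has an unread run, let $k$ be the first level containing an unranked player. Perform a trial of stage $k$. If it returns an unranked player, append that player.
   - Otherwise, hold a contest among all unranked players and append the winner. This is a *direct step*, and at such a step every player's route is empty.
4. Find the certificate $z$ satisfied by $\tilde\sigma$, by running GS offline.
5. For each entry $(a,s)$, hold a contest at $a$ among $D_{a,s}$. Take the route that its winner had at the step when $x_{a,s}$ was appended, and flip every device on it.
6. Flip each device $e$ another $Q-\nu_e$ times, where $\nu_e$ counts the entries whose player was appended through a route containing $e$.
7. If all flips are heads, return $z$ and its matching.

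We now define the terms used in the algorithm.

**Schedules.** A *request* $(a,c,F)$ consists of an arm $a$, a *host* player $c$, and a nonempty set $F\not\ni c$ of *guests*. A schedule for a family of requests partitions each $F$ into *parts*, the first of which contains at least half of $F$. Each part $F'$ has its own contest at $a$ among exactly $\{c\}\cup F'$. We always use the schedules given by Lemma 2. A *pass* is one execution of a schedule.

**Levels.** Each arm runs a three-way quicksort on $V_a$. In a subproblem, a uniformly random pivot meets every other member in $L$ two-player contests. Members who win more than $8/9$ of these contests form the upper subproblem, and those who win less than $1/9$ form the lower one. The rest, with the pivot, form a *level*, whose *anchor* is the pivot. All subproblems of the same depth, at all arms, share one schedule.

Number the levels of an arm $U_1,U_2,\dots$ from the upper end. Let $n_i=|U_i|$, let $c_i$ be the anchor of $U_i$, and let $u_i=w_{c_i}$.

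**Reference levels.** For $i<j\le i+\lambda$ and each power of two $s\le n_j$, request a contest between $c_i$ and $s$ members of $U_j$. Schedule all these requests together and make $L$ passes. Say that $s$ *succeeds* if the first part of its request wins more than $L/2$ times. Let $h_{ij}$ be the least $s$ that succeeds, or $n_j$ if none does, and let $h_{ii}=1$.

For each level $k$, maximize $n_j/h_{kj}$ over the levels $k\le j\le k+\lambda$. The *reference level* $j(k)$ is a maximizer if the maximum exceeds $b$, and is $k$ otherwise. It is meant to have roughly the largest total weight among the levels from $k$ onward.

**Devices.** The *odds procedure* $(A,B,\gamma)$ is defined for disjoint nonempty sets $A,B$ of players and a number $\gamma\ge1/2$. It has two operations. Each holds $L$ new contests among $A\cup B$ and counts the number $Y$ won by $B$.

- A *run* returns nothing if $L-Y>\gamma(Y+1)$. Otherwise it selects at most one of the contests won by $A$, each with probability $1/(\gamma(Y+1))$, and returns the winner of the selected contest, if any.
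- A *flip* is heads if $Y\ge(L+1)/(\gamma+1)$.

By convention, a run of $(\{c\},\{c\},C)$ returns $c$ with probability $1/C$, and its flip is always heads.

Each arm has four kinds of *devices*. Every device $e$ has a set $A_e$ of possible outputs, a base anchor and a scale $C_e$.

- *Member.* For $p\in U_i$, this is the procedure $(\{p\},\{c_i\},C)$, with base $c_i$ and scale $C$.
- *Link.* Link $i$ is the procedure $(\{c_{i+1}\},\{c_i\},1/2)$, with base $c_i$ and scale $1/2$.
- *Light.* Let $j$ be a reference level and $j<i\le j+8\lambda$. Divide $U_i$ into at most $n_j$ groups of size at most $\lceil n_i/n_j\rceil$, and make a request with host $c_j$ for each group. Every resulting part $A$ gives a device $(A,\{c_j\},C)$, with base $c_j$ and scale $C$.
- *Heavy.* Let $i<j$, where $j=j(k)$ for some $k\le i$. Give each $p\in U_i$ a block of $h_{ij}$ members of $U_j$, taking the blocks consecutively in a cyclic order. Make a request with host $p$ for its block, and let $F$ be the first part. The device has output $p$, base $c_j$ and scale $C^2|F|$.
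  - To run it, choose $q\in F$ uniformly, and run $(\{p\},F,C)$ and $(\{q\},\{c_j\},C)$. Return $p$ if both return a player.
  - To flip it, let $q$ be the winner of a contest among $F$, and flip the same two procedures. The result is heads if both are heads.

Every two-player procedure above gets its own request, including one for each heavy device and each $q\ne c_j$ in its block. The requests of all devices at all arms are scheduled together.

**Trials.** Fix a *stage* $k$ and let $j=j(k)$. Each player $p\in U_i$ with $i\ge k$ has a *route*, which is a list of devices.

- If $i\le j+8\lambda$, the route is the unique heavy, member or light device with base $c_j$ that can output $p$.
- If $i>j+8\lambda$, we call $p$ *far*. Its route consists of the links $j,\dots,i-1$, followed by its member device.

The weight of a route is the product of its scales, and $Z_k$ is the total weight of the distinct routes. A *trial* picks a route with probability proportional to its weight and reads the next unread run of each device on it. If all these runs return a player, the trial returns the last of them. Each entry counted by $\nu_e$ used a different run of $e$, so $\nu_e\le Q$.

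### 4.1. Theoretical results

**Theorem 1.** *For all players' rankings and all positive weights, AGS is exact, and its expected sample complexity is*

$$O(N\log^5N).$$

*The hidden constant is absolute. Neither a coordinator nor shared randomness is needed.*

The next theorem shows that this is optimal up to the logarithmic factor, and that the bound cannot extend to the whole set of stable matchings.

**Theorem 2.** *For suitable players' rankings, the following hold even with a coordinator.*

*(a) If the output of an algorithm is within total variation distance $\delta<1/2$ of $\mu_w$ for every $w$, then its worst-case expected sample complexity is at least $(1-2\delta)(N-1)$.*

*(b) Let $K=N$. If an algorithm draws the set of all stable matchings of $\sigma$ exactly for every $w$, then its worst-case expected sample complexity is at least $N^2/2$.*

### 4.2. Proof of Theorem 1

We first state the required lemmas, whose proofs are in Appendix A.

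**Lemma 1.** *There is a certificate system in which the certificate satisfied by $\sigma$ determines $m^*(\sigma)$.*

The *load* of a family of requests is the largest number of requests that involve one arm or one player.

**Lemma 2.** *A family of load at most $\Lambda$ has a schedule of $O(\Lambda\log(N\Lambda))$ rounds.*

The next lemma says that a device is unbiased up to one unknown factor, and that its flip is a coin for exactly that factor.

**Lemma 3.** *Let $v$ be the heads probability of the procedure $(A,B,\gamma)$. Then $v>0$, and a run returns each $p\in A$ with probability $v\,w_p/(\gamma\,w(B))$. If $\gamma\le C$ and $w(A)\le\gamma\,w(B)/2$, then $v\ge1-N^{-10}$.*

*Consequently, let $v_e$ be the heads probability of device $e$, and let $v_{k,p}$ be the product of $v_e$ over the route of $p$ in stage $k$. A trial of stage $k$ returns $p$ with probability*

$$\frac{v_{k,p}\,w_p}{Z_k\,u_{j(k)}}.\tag{2}$$

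The audit in Lines 5–7 corrects for these factors. It does so for every plan, however badly the levels were estimated.

**Lemma 4.** *Condition on any plan that is not abandoned, and let $\kappa=\prod_ev_e^Q$. The attempt returns each certificate $z$ of the system with probability $\kappa\,\pi_w(z)$.*

The remaining lemmas concern speed. Call the levels *accurate* if the following conditions hold.

- **(A1)** At every arm, $u_{i+1}\le u_i/4$, and $u_i/16\le w_p\le16u_i$ for $p\in U_i$.
- **(A2)** At every arm and for every $k$, with $j=j(k)$, we have $n_iu_i\le b^2n_ju_j$ for $i\ge k$, and $u_i/(bu_j)\le h_{ij}\le bu_i/u_j$ for $k\le i\le j$.
- **(A3)** For every player, the levels that it anchors, over all arms, have total size $O(N\lambda)$.

**Lemma 5.** *With probability $1-O(N^{-4})$, the levels and reference levels are found within $O(N\lambda^4)$ rounds and are accurate.*

**Lemma 6.** *There are always $O(N^2\lambda)$ devices. If the levels are accurate, the devices' schedule has $O(N\lambda^3)$ rounds, and $v_e\ge1-2N^{-10}$ for every $e$.*

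**Lemma 7.** *Given accurate levels, with probability $1-O(N^{-4})$ there is no direct step, no contest in Line 5 is won by a far player, and all flips are heads.*

**Proof of Theorem 1.** Set $\kappa=0$ for abandoned plans. By Lemma 4, an attempt returns $z$ with probability $\mathbb E[\kappa]\,\pi_w(z)$. By Lemmas 5–7, it returns with probability $1-O(N^{-4})$. This is at least $1/2$ once $N$ exceeds an absolute constant. For smaller $N$, we rank every $V_a$ by direct steps, in at most $N^2$ rounds. Attempts are independent, so the first returned certificate has law $\pi_w$. By Lemma 1, its matching has law $\mu_w$.

We next count rounds. One run of every device takes $L$ passes. One flip of every device takes $L+1$ passes, where the hosts abstain in the extra pass to provide the contests among the sets $F$. By the limits in Line 1, Lines 1, 2 and 6 therefore always take $O(QL\cdot N\lambda^3)=O(N\lambda^5)$ rounds.

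We execute Lines 3 and 5 one contest at a time. There are at most $N^2$ direct steps. Line 5 has at most $2N$ entries, a route has at most $N$ devices, and a flip needs at most $2L+1$ contests. So these two lines always take $O(N^2\lambda)$ rounds, and they take $O(N\lambda)$ rounds on the event of Lemma 7. An attempt thus has expected length $O(N\lambda^5)$. By Wald's identity, so does the whole algorithm.

Finally, we remove the coordinator. Reserve $\lfloor K/N\rfloor$ arms for each player. By proposing to one of them or abstaining, each player broadcasts one of $g=\lfloor K/N\rfloor+1$ symbols per round. Since $K\le gN\le g^{\lambda+1}$, all players can announce their first $N$ arms in $O(N\lambda)$ rounds. Every player can then simulate the coordinator, provided that its random choices are public.

An attempt makes $O(N^2\lambda Q)$ random choices from known distributions with polynomially many outcomes. Each needs $O(\lambda)$ fair bits in expectation [25]. The players can broadcast $N$ fair bits per round, so this adds $O(N\lambda^3)$ expected rounds. □

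### 4.3. Discussions

**Fairness and incentives.** Because the output has law exactly $\mu_w$, it meets the fairness benchmark of [9] for Plackett–Luce merits with no loss. It also inherits the incentives of GS. For each fixed $\sigma$, no player obtains a better partner by misreporting its ranking [26], and the law of $\sigma$ does not depend on the reports. A truthful announcement therefore gives a distribution of final partners that stochastically dominates that of any other announcement. This assumes that players follow the rest of the protocol.

**The probability of a matching.** The certificates also give a closed form for $\mu_w$. For a matching $m$ of all players, let $R_a=\{p:a\succ_pm(p)\}$. Suppose $R_a=\emptyset$ for every unmatched arm, since otherwise $\mu_w(m)=0$. Define a matrix on the matched arms by $J_{a,m(p)}=w_{a,p}/w_a(R_a)$ for $p\in R_a$, with all other entries zero. Then

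$$\mu_w(m)=\det(I-J)\prod_{p\in\mathcal N}\frac{w_{m(p),p}}{w_{m(p)}(R_{m(p)}\cup\{p\})}.\tag{3}$$

The proof is in Appendix B. Eq. (3) is a one-sided analogue of the inclusion–exclusion formula over rotations of Mauras [27].

## 5. Many-to-one markets

Kong et al. [6] leave open the treatment of employers with several positions. In this section, each arm $a$ has a capacity $q_a\ge1$, with $\sum_aq_a\ge N$, and $K$ may be smaller than $N$. A matching is stable if no player prefers an arm that has a free position or that ranks this player above one of its own. A player-optimal stable matching still exists [1], so the stable lottery is defined as before. Each contest still reveals only one winner.

### 5.1. Sample complexity analysis

**Theorem 3.** *For all capacities and all positive weights, AGS with a coordinator draws exactly from the many-to-one stable lottery in $O(N\log^5N)$ expected rounds.*

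**Proof.** Lemma 1 is proved in Appendix A for arbitrary capacities. The other lemmas and the round count use only the certificate system and the fact that each player lies in at most $N$ sets $V_a$. The assumption $K\ge N$ was otherwise needed only to remove the coordinator. □

## 6. Conclusion

In this paper, we asked whether a market with relative feedback can draw the stable matching of its own random preferences. It can do so exactly in $O(N\log^5N)$ expected rounds, whatever the weights, and $\Omega(N)$ rounds are necessary. The result is asymptotic, and the constants in our construction are too large for direct use.

Two questions remain. One is the correct power of $\log N$. The other is whether two-player contests alone can achieve a near-linear bound.

## Appendix A. Proof of Lemmas

**Proof of Lemma 1.** We allow capacities as in Section 5. A stable matching matches every player. For a matching $m$ of all players, put $R_a=\{p:a\succ_pm(p)\}$ and $D_a=m^{-1}(a)\cup R_a$. Call $m$ *admissible* if every arm with $R_a\ne\emptyset$ is full. In that case, every arm that $p$ prefers to $m(p)$ holds another player, so $D_a\subseteq V_a$.

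The matching $m$ is stable exactly when it is admissible and each arm $a$ ranks $m^{-1}(a)$ above $R_a$. Suppose that this holds. For $R_a\neq\emptyset$, let $r_a$ be the favorite of $a$ in $R_a$, and draw an arc $a\to m(r_a)$. We claim that $m=m^*$ if and only if these arcs contain no cycle.

If there is a cycle, move $r_a$ to $a$ for each arm $a$ on it. Each such arm loses one player and gains one. The moved players improve, so all sets $R_a$ can only shrink. An arm on the cycle ranks its new player above the rest of $R_a$. The new matching is therefore stable, and $m\ne m^*$.

Conversely, suppose that $P=\{p:m^*(p)\ne m(p)\}$ is nonempty, and let $A=m^*(P)$. Every $p\in P$ lies in $R_{m^*(p)}$, so every arm of $A$ is full under $m$. In passing from $m$ to $m^*$, each arm of $A$ thus loses at least as many players as it gains. All of $P$ moves into $A$, and hence $m(P)\subseteq A$. Now let $a=m^*(p)$ with $p\in P$. If $r_a\notin P$, then $r_a$ prefers $a$ to $m^*(r_a)$ and $a$ ranks $r_a$ above $p$, which contradicts the stability of $m^*$. So every arm of $A$ has an arc into $A$, and there is a cycle. This proves the claim.

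Take one certificate for each admissible $m$, each acyclic choice of players $r_a\in R_a$, and each ordering of the sets $m^{-1}(a)$. Its sequence on $D_a$ lists $m^{-1}(a)$ in that order, followed by $r_a$ if $R_a\ne\emptyset$. At most $N$ arms are full, so there are at most $2N$ entries. By the claim, $\sigma$ satisfies such a certificate exactly when $m=m^*(\sigma)$ and the sequences are those induced by $\sigma$. □

**Proof of Lemma 2.** Assign each request independently to a uniformly random one of $16\Lambda$ rounds. An arm or player of a request is *free* if no other request involving it has the same round. This fails with probability at most $1/16$. By Markov's inequality, fewer than half of the guests are free with probability at most $1/8$.

Serve a request if its arm, its host and at least half of its guests are free. This happens with probability at least $3/4$. The free guests of a served request form a part, meet the host, and are removed from the request. These contests do not conflict.

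The expected total number of remaining guests is at most $5/8$ of the previous total. Fix an assignment that achieves this, and repeat with the requests that still have guests. The total starts at no more than $N\Lambda$, so $O(\log(N\Lambda))$ repetitions suffice. □

**Proof of Lemma 3.** The conventional case $A=B=\{c\}$ is immediate. Otherwise, let $\rho=w(A)/w(B)$. Then $Y\sim\mathrm{Bin}(L,1/(1+\rho))$, and

$$\frac{L-y}{y+1}\,\mathbb P(Y=y)=\rho\,\mathbb P(Y=y+1),\qquad0\le y\le L.$$

Given which contests $A$ wins, each of their winners is $p$ with probability $w_p/w(A)$. The condition $L-y\le\gamma(y+1)$ is equivalent to $y+1\ge(L+1)/(\gamma+1)$. So a run returns $p$ with probability

$$\frac{w_p}{\gamma\,w(A)}\sum_{y+1\ge(L+1)/(\gamma+1)}\rho\,\mathbb P(Y=y+1)=\frac{v\,w_p}{\gamma\,w(B)}.$$

The threshold $(L+1)/(\gamma+1)$ is at most $L$, so $v>0$. If $\rho\le\gamma/2$, then $\mathbb EY\ge2L/(\gamma+2)$, and the threshold is at most $\frac56\cdot\frac{L+1}{L}\,\mathbb EY\le0.9\,\mathbb EY$. For $\gamma\le C$, Lemma 8 gives $1-v\le e^{-L/(100(\gamma+2))}\le N^{-10}$.

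Consider a heavy device $e$ with base $c_j$. Let $v'$ and $v_q$ be the heads probabilities of its procedures. Its flip is heads with probability $v_e=v'\sum_{q\in F}v_qw_q/w(F)$. Its run returns $p$ with probability

$$\frac{v'w_p}{C\,w(F)}\cdot\frac1{|F|}\sum_{q\in F}\frac{v_qw_q}{Cu_j}=\frac{v_ew_p}{C^2|F|\,u_j}.$$

Thus every device $e$ with base $c_i$ returns $p\in A_e$ with probability $v_ew_p/(C_eu_i)$. Along a route, the scales cancel against the weight of the route and the anchor weights telescope. This gives Eq. (2). □

**Proof of Lemma 4.** Fix an arm. Let $\mathcal F_t$ record the routes picked, the runs read and the direct contests held in its first $t$ steps. Unread runs are independent of this record. The number of steps is bounded, because each step reads a run or ranks a player.

By Eq. (2), there are $\mathcal F_{t-1}$-measurable numbers $\alpha_t>0$ and $\phi_{t,p}>0$ such that step $t$ appends each unranked player $p$ with conditional probability $\alpha_tw_p\phi_{t,p}$. Here $\phi_{t,p}$ is the product of $v_e$ over the current route of $p$, and equals $1$ at a direct step. For a set $D$ of unranked players, put

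$$\bar\phi_t(D)=\frac1{w(D)}\sum_{p\in D}w_p\phi_{t,p}.$$

Fix $z$. Let $\tau_{a,s}$ be the first step at which arm $a$ appends a member of $D_{a,s}$, and let $\tau_{a,0}=0$. Define

$$G_{a,s}=\mathbb 1\{x_{a,s}\text{ is appended at step }\tau_{a,s}\}\cdot\frac{\bar\phi_{\tau_{a,s}}(D_{a,s})}{\phi_{\tau_{a,s},x_{a,s}}}.$$

The profile $\tilde\sigma$ satisfies $z$ exactly when all the indicators equal $1$. Condition on an outcome of Line 3 for which they do. The flips in Line 5 are all heads with probability equal to the product of the numerators. The flips in Line 6 are all heads with probability $\prod_ev_e^{Q-\nu_e}$, which is $\kappa$ divided by the product of the denominators. Hence

$$\mathbb P(\text{return }z)=\kappa\,\mathbb E\prod_{(a,s)}G_{a,s}.$$

Now fix $a$ and drop it from the notation. The times $\tau_s$ are nondecreasing, so $G_1\cdots G_{s-1}$ is $\mathcal F_{\tau_{s-1}}$-measurable. When this product is nonzero, $\tau_s>\tau_{s-1}$. On that event, with all expectations and probabilities conditional on $\mathcal F_{\tau_{s-1}}$,

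$$\begin{aligned}
\mathbb E\,G_s&=\sum_{t>\tau_{s-1}}\mathbb E\left[\mathbb 1\{\tau_s\ge t\}\,\alpha_tw_{x_s}\phi_{t,x_s}\,\frac{\bar\phi_t(D_s)}{\phi_{t,x_s}}\right]\\
&=\frac{w_{x_s}}{w(D_s)}\sum_{t>\tau_{s-1}}\mathbb E\Big[\mathbb 1\{\tau_s\ge t\}\sum_{p\in D_s}\alpha_tw_p\phi_{t,p}\Big]\\
&=\frac{w_{x_s}}{w(D_s)}\sum_{t>\tau_{s-1}}\mathbb P(\tau_s=t)=\frac{w_{x_s}}{w(D_s)}.
\end{aligned}$$

Apply this to the entries of each arm, from last to first. Given the plan, the arms are independent, so $\mathbb E\prod G_{a,s}=\pi_w(z)$ by Eq. (1). □

**Proof of Lemma 5.** Consider the first $C_1\lambda$ depths of the quicksorts, for a large constant $C_1$, and the tests that define $h_{ij}$. They measure $O(N^2\lambda^2)$ winning frequencies, each from $L$ new contests. By Lemma 8, with probability $1-O(N^{-4})$ all of them are within $1/25$ of their means. Call this event $\mathcal E$.

*Depth.* Call a pivot *central* if at most $3/4$ of its subproblem is strictly heavier and at most $3/4$ is strictly lighter. Given the past, a pivot is central with probability at least $1/2$. On $\mathcal E$, members sent up have at least four times the pivot's weight, and members sent down have at most a quarter of it. A player therefore survives at most $\log_{4/3}N$ central pivots at one arm. By Lemma 8 and a union bound over $N^2$ player–arm pairs, all quicksorts end within $C_1\lambda$ depths, except with probability $O(N^{-4})$.

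*Condition (A3) and the number of rounds.* Let $S_p$ be the total size of the subproblems in these depths whose pivot is $p$. A subproblem of size $s$ containing $p$ contributes $X=s$ with conditional probability $1/s$, and $X=0$ otherwise. Hence

$$\mathbb E[e^{X/N}\mid\text{past}]=1+\frac{e^{s/N}-1}{s}\le1+\frac2N .$$

At most $C_1N\lambda$ of these subproblems contain $p$, so $\mathbb Ee^{S_p/N}\le e^{2C_1\lambda}$. By Markov's inequality, all $S_p$ are at most $(2C_1+5)N\lambda$ with probability at least $1-N^{-4}$. This implies (A3).

Each depth then has load $O(N\lambda)$ and takes $O(N\lambda^2L)$ rounds, by Lemma 2. The tests for $h_{ij}$ have load $O(N\lambda^2)$ and take $O(N\lambda^3L)$ rounds. The total is $O(N\lambda^4)$.

*Condition (A1).* On $\mathcal E$, a member of a level beats its anchor with probability in $[1/17,16/17]$, which gives the factor $16$. Of two consecutive levels, one is an ancestor of the other in the recursion tree. Their anchors were therefore compared directly, and $u_{i+1}\le u_i/4$.

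*Condition (A2).* Let $r_{ij}=u_i/u_j$. The first part of a test of size $s$ has weight between $su_j/32$ and $16su_j$. On $\mathcal E$, success implies that this weight is at least $u_i/2$, so $s\ge r_{ij}/32$. Failure implies that it is at most $2u_i$, so $s\le64r_{ij}$. Either $h_{ij}$ succeeded or $h_{ij}=n_j$. Also, either $h_{ij}=1$ or some $s\ge h_{ij}/2$ failed. Since $h_{ij}\le n_j$, we obtain

$$\min\{r_{ij},n_j\}/b\le h_{ij}\le b\min\{r_{ij},n_j\}.\tag{4}$$

This holds for $i=j$ as well.

Fix $k$, and let $M\ge1$ be the maximum of $n_i/h_{ki}$ over $k\le i\le k+\lambda$. For these $i$, Eq. (4) gives $n_iu_i/u_k\le bM$. For larger $i$, we have $n_iu_i/u_k\le N4^{-\lambda}\le bM$.

If $M\le b$, then $j(k)=k$, and (A2) follows. Otherwise, $j=j(k)$ satisfies $bh_{kj}<n_j$, so Eq. (4) forces $r_{kj}<n_j$. Then $r_{ij}<n_j$ for all $k\le i\le j$, and Eq. (4) gives the second part of (A2). It also gives $M\le bn_ju_j/u_k$, which proves the first part. □

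**Proof of Lemma 6.** At each arm, a player is a possible output of $O(\lambda)$ devices. So there are $O(N^2\lambda)$ devices.

Assume that the levels are accurate. For a pair $i<j$ with heavy devices, (A2) gives $n_ih_{ij}\le b^3n_j$. Each member of $U_j$ thus lies in $O(1)$ blocks for each of the at most $\lambda$ relevant levels $i$. It follows that $c_j$ is involved in $O(\lambda n_j)$ requests of its arm, and every player that is not an anchor in $O(\lambda)$. Each arm has $O(N\lambda)$ requests. By (A3), the load is $O(N\lambda^2)$, and Lemma 2 bounds the schedule.

It remains to check the condition $w(A)/w(B)\le\gamma/2$ of Lemma 3 for every procedure.

- For a link, the ratio is at most $1/4$.
- For a player and the anchor of its level, it is at most $16$.
- For a light device, it is at most $16\lceil n_i/n_j\rceil u_i/u_j\le16(b^2+1)\le C/2$.
- For $(\{p\},F,C)$, we have $w(F)\ge h_{ij}u_j/32\ge u_i/(32b)$, so the ratio is at most $512b\le C/2$.

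A flip of a device flips at most two procedures, so $v_e\ge1-2N^{-10}$. □

**Proof of Lemma 7.** Until a device is exhausted, we may view the trials of each stage as an initial segment of an infinite i.i.d. sequence, with independent sequences for different stages. Fix an arm and a stage $k$, and put

$$j=j(k),\qquad\theta=320\lambda,\qquad T_k=\lceil\theta Z_ku_j/u_k\rceil .$$

Call the first $T_k$ trials of this sequence *early*. By Eq. (2), Lemma 6 and (A1), a trial returns a given $p\in U_k$ with probability at least $u_k/(32Z_ku_j)$. In particular this number is at most $1$, so $T_k\le2\theta Z_ku_j/u_k$. We show that each of the following events holds, at all arms and stages, with probability $1-O(N^{-4})$.

*(i) Every $p\in U_k$ is returned by an early trial of stage $k$.* This fails with probability at most $e^{-\theta/32}\le N^{-10}$ for each player–arm pair.

*(ii) Every device lies on the routes of fewer than $Q$ early trials, over all stages.* The early trials of stage $k$ pick a route of weight $\omega$ at most $2\theta\omega u_j/u_k$ times in expectation. For a single member or light device, $\omega u_j/u_k\le C4^{k-j}$, and only stages $k\le j$ contribute. For a heavy device of a player in $U_i$, (A2) gives $\omega u_j/u_k\le C^2b4^{k-i}$, and only stages $k\le i$ contribute. Both sums over $k$ are $O(1)$.

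A far route has weight at most $CN^{-8}$, and an arm has at most $N^2$ far routes over all stages. The number of uses of a device is therefore a sum of independent indicators with mean $O(\lambda)$. Lemma 8 and a union bound give (ii) when $Q/\lambda$ is large enough.

*(iii) No early trial of stage $k$ returns a player from a level beyond $j+4\lambda$.* Such a player has weight at most $16N^{-8}u_j$. By Eq. (2), it is returned early with probability at most $32\theta N^{-8}$. There are at most $N^3$ triples of arm, player and stage.

On (i) and (ii), the algorithm uses only early trials and makes no direct step. Suppose also that (iii) holds, and that $x_{a,s}$ was appended in stage $k$. By (A1), every player who is far in that stage has weight at most $256N^{-8}$ times that of $x_{a,s}$. Since $x_{a,s}\in D_{a,s}$, a far player wins the contest for this entry with probability at most $256N^{-7}$. There are at most $2N$ entries.

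If no far player wins, there are $O(N^2\lambda Q)$ flips. Each is tails with probability at most $2N^{-10}$, and a union bound completes the proof. □

## Appendix B. Proof of Theorem 2 and Eq. (3)

**Proof of Theorem 2(a).** For $i<N$, let $p_i$ rank $a_i$ first and $a_N$ second. Let $p_N$ rank $a_1,a_2,\dots$ in this order. In the instance $w^0$, player $p_N$ has a small weight $\xi$ at every arm, and all other weights are $1$. For $i<N$, the instance $w^i$ differs only in that $p_N$ has weight $1/\xi$ at $a_i$.

With probability at least $1-N\xi$, the stable lottery matches $p_N$ to $a_N$ under $w^0$, and to $a_i$ under $w^i$. The algorithm's outputs on these two instances are therefore at total variation distance at least $1-2\delta-2N\xi$. The two executions can be coupled to agree until $p_N$ first proposes to $a_i$. So under $w^0$, this proposal occurs with at least that probability. Player $p_N$ makes at most one proposal per round. Sum over $i<N$ and let $\xi\to0$. □

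**Proof of Theorem 2(b).** We compare orders of vanishing, as in the necessary condition of Keane and O'Brien [17]. Take indices modulo $N$, and let $p_i$ rank $a_i,a_{i+1},\dots$ in this order. For $0\le t<N$, let $m_t(p_i)=a_{i+t}$. This matching is stable exactly when each $a_j$ prefers $p_{j-t}$ to $p_{j-s}$ for all $0\le s<t$. Hence all the $m_t$ are stable for exactly one profile $\sigma^\circ$. Suitable weights give $\sigma^\circ$ probability arbitrarily close to $1$.

Consider any finite transcript of contests and winners after which the algorithm can output the set of stable matchings of $\sigma^\circ$. The probability of this transcript and output is a positive constant, independent of $w$, times the product of the winning probabilities in the transcript. By exactness, it is at most $\mathbb P_w(\sigma=\sigma^\circ)$ for every $w$.

Let $p$ have position $k$ in $\sigma^\circ_a$, and suppose that $p$ loses $\ell$ contests at $a$ in the transcript. Set $w_{a,p}=y$, set all other weights to $1$, and let $y\to\infty$. The first probability is $\Theta(y^{-\ell})$, and the second is $\Theta(y^{-(k-1)})$. Thus $\ell\ge k-1$.

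Summing over $a$ and $p$ gives at least $N^2(N-1)/2$ losses. A round has at most $N-1$ losers, so every such transcript has at least $N^2/2$ rounds. □

**Proof of Eq. (3).** Sum Eq. (1) over the certificates of $m$ from Lemma 1. The result is the product in Eq. (3), multiplied by the probability that the arcs $a\to m(r_a)$ are acyclic when each $r_a\in R_a$ is drawn independently in proportion to its weight.

Let $H$ be the adjacency matrix of these arcs. If they are acyclic, $H$ is nilpotent and $\det(I-H)=1$. Otherwise, the indicator vector of a cycle is a left null vector of $I-H$, and the determinant is $0$. The rows of $H$ are independent and $\mathbb EH=J$. By multilinearity, the probability is $\mathbb E\det(I-H)=\det(I-J)$. □

## Appendix C. Technical Lemmas

**Lemma 8** (Hoeffding and Chernoff bounds [28,29]). *Let $X$ be a sum of $n$ independent indicator variables. Then:*

- $\mathbb P(|X-\mathbb EX|\ge\eta n)\le2e^{-2\eta^2n}$ *for* $\eta>0$;
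- $\mathbb P(X\le(1-\eta)\mathbb EX)\le e^{-\eta^2\mathbb EX/2}$ *for* $0<\eta<1$;
- $\mathbb P(X\ge R)\le2^{-R}$ *for* $R\ge6\,\mathbb EX$.

## References

[1] D. Gale, L.S. Shapley, College admissions and the stability of marriage, Am. Math. Mon. 69 (1962) 9–15.

[2] D. Gusfield, R.W. Irving, The Stable Marriage Problem: Structure and Algorithms, MIT Press, 1989.

[3] L.T. Liu, H. Mania, M. Jordan, Competing bandits in matching markets, in: AISTATS, 2020.

[4] F. Kong, S. Li, Player-optimal stable regret for bandit learning in matching markets, in: SODA, 2023.

[5] H. Hosseini, S. Roy, D. Zhang, Putting Gale & Shapley to work: guaranteeing stability through learning, in: NeurIPS, 2024.

[6] F. Kong, X. Zhang, X. Huang, L. Zhang, S. Li, Bandit learning in matching markets with relative feedback, Theor. Comput. Sci. 1071 (2026) 115846.

[7] R.L. Plackett, The analysis of permutations, J. R. Stat. Soc. Ser. C 24 (1975) 193–202.

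[8] R.D. Luce, Individual Choice Behavior, Wiley, 1959.

[9] S. Devic, D. Kempe, V. Sharan, A. Korolova, Fairness in matching under uncertainty, arXiv:2302.03810, 2023.

[10] A. Athanasopoulos, A.-M. George, C. Dimitrakakis, Probably correct optimal stable matching under two-sided uncertainty, arXiv:2607.04824, 2026.

[11] L.W. Liu, Z. Wang, J. Etesami, S. Li, Islands of stability: tractable lattice structures for no-regret learning of super-stable matchings, arXiv:2611.37236, 2026.

[12] N. Immorlica, M. Mahdian, Marriage, honesty, and stability, in: SODA, 2005.

[13] H. Gimbert, C. Mathieu, S. Mauras, Two-sided matching markets with correlated random preferences, arXiv:1904.03890, 2019.

[14] I. Ashlagi, M. Braverman, A. Saberi, C. Thomas, G. Zhao, Tiered random matching markets: rank is proportional to popularity, arXiv:2009.05124, 2020.

[15] S.Y. Itoga, The upper bound for the stable marriage problem, J. Oper. Res. Soc. 29 (1978) 811–814.

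[16] A. Erdil, H. Ergin, What's the matter with tie-breaking? Improving efficiency in school choice, Am. Econ. Rev. 98 (2008) 669–689.

[17] M.S. Keane, G.L. O'Brien, A Bernoulli factory, ACM Trans. Model. Comput. Simul. 4 (1994) 213–219.

[18] Ş. Nacu, Y. Peres, Fast simulation of new coins from old, Ann. Appl. Probab. 15 (2005) 93–115.

[19] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh, Bernoulli factories and black-box reductions in mechanism design, in: STOC, 2017.

[20] R. Niazadeh, R. Paes Leme, J. Schneider, Combinatorial Bernoulli factories, arXiv:2011.03865, 2020.

[21] R. Paes Leme, R. Niazadeh, Combinatorial Bernoulli factories with polynomially many coins, arXiv:2611.17223, 2026.

[22] D. Fotakis, A. Kalavasis, C. Tzamos, Perfect sampling from pairwise comparisons, arXiv:2211.12868, 2022.

[23] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins, Learning multinomial logits in $O(n\log n)$ time, arXiv:2601.04423, 2026.

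[24] S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi, MNL-bandit: a dynamic learning approach to assortment selection, Oper. Res. 67 (2019) 1453–1485.

[25] D.E. Knuth, A.C. Yao, The complexity of nonuniform random number generation, in: Algorithms and Complexity: New Directions and Recent Results, Academic Press, 1976.

[26] L.E. Dubins, D.A. Freedman, Machiavelli and the Gale–Shapley algorithm, Am. Math. Mon. 88 (1981) 485–494.

[27] S. Mauras, Two-sided random matching markets: ex-ante equivalence of the deferred acceptance procedures, in: EC, 2020.

[28] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13–30.

[29] M. Mitzenmacher, E. Upfal, Probability and Computing, Cambridge University Press, 2005.
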